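\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Difference of Two Wishart Matrices for\\ Differentially Private Principal Components Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Xie and Zhang claimed that adding one Wishart matrix to a sample covariance matrix gives an $(\epsilon,0)$-differentially private, positive semidefinite release with spectral error $O(d\log d/(n\epsilon))$. Their privacy theorem is false as stated, and we give a counterexample. We then prove all three guarantees for a slightly changed mechanism: add one Wishart matrix, subtract an independent copy, and set the negative eigenvalues to zero. The error improves to the optimal order $O(d/(n\epsilon))$. This rate was already known through an analysis of the singular values of nuclear-Laplace noise. Our proof needs only a one-line density inequality and a union bound over $\chi^2$ variables, and the noise is sampled exactly by multiplying Gaussian matrices.
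\end{abstract}

\section{Introduction}

Principal components analysis (PCA) sees a dataset $x_1,\dots,x_n\in\mathbb{R}^d$ only through the matrix $A=\frac1n\sum_i x_ix_i^T$. When the data are sensitive, it is therefore natural to release a noisy copy of $A$ under differential privacy (DP) and let the analyst do the rest. This approach is called input perturbation. A single bound on the spectral error of the release controls its principal subspaces and its low rank approximations, for all ranks at once.

The main result of \citet{JXZ} is that input perturbation can deliver three things together: $(\epsilon,0)$-DP, a positive semidefinite output, and spectral error $O(d\log d/(n\epsilon))$. It rests on their Theorem~4, which asserts that $A+W$ is $(\epsilon,0)$-DP for a Wishart matrix $W$ with $d+1$ degrees of freedom. \emph{That assertion is false, so it has no proof in its literal form.} The output $A+W$ always dominates $A$ in the semidefinite order, and so it can rule out a candidate dataset with certainty. What we prove is the three-part guarantee, with no added assumption, for a corrected mechanism.

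The correction is visible when $d=1$. There $W$ is an exponential variable, which hides a shift in one direction only. The difference of two independent exponential variables is a Laplace variable, which hides shifts in both directions. The same happens for matrices. Replacing a data point adds one positive semidefinite matrix to $A$ and subtracts another, and we supply one Wishart matrix to absorb each.

\subsection{Related Work}

Input perturbation with Gaussian noise was studied by \citet{BDMN} and \citet{DTTZ} under $(\epsilon,\delta)$-DP. For $(\epsilon,0)$-DP, \citet{CSS} and \citet{KT} sampled eigenvectors with the exponential mechanism, and \citet{Amin} used such sampling to release the whole matrix.

\citet{Sheffet} proved that one Wishart matrix with $d+O(\epsilon^{-2}\log(1/\delta))$ degrees of freedom gives $(\epsilon,\delta)$-DP. He also considered subtracting its mean, which changes the error but not the privacy. We do not claim to have discovered that one Wishart matrix fails to give pure privacy. As we recall, \citet{IS} proposed essentially the same mechanism and later withdrew their privacy claim for this reason.

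The closest work is that of \citet{DN}, who gave the simplest correct route to these guarantees that we know of. They use the $K$-norm mechanism of \citet{HT} with the nuclear norm, so the noise has density proportional to $\exp(-\norm{Z}_*/b)$, and they obtain spectral error $O(d/(n\epsilon))$. Privacy is immediate for this noise. The effort goes into bounding its spectral norm, through a factorization of its law into a nuclear radius and normalized singular values. \citet{DNM} extended that analysis to failure probability $2^{-\Omega(d)}$, gave a polynomial-time estimator that is optimal in every Schatten norm, and proved matching lower bounds. The optimal rates below are due to these two papers.

\subsection{Contribution and Organization}

Our contribution is the choice of noise and the short proof that it allows; we have not seen a difference of Wishart matrices used for pure privacy before. The whole proof of the main result (Theorem~\ref{thm:main}) consists of Lemmas~\ref{lem:shift} and~\ref{lem:norm} and a few lines after each. Unlike the nuclear-Laplace route, it uses no joint law of singular values and needs no separate sampling argument. It also drops the trace inequality, the singular value inequality and the imported tail bound used by \citet{JXZ}.

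Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} gives the original and corrected algorithms. Section~\ref{sec:analysis} refutes the first, analyzes the second, and states the consequences for PCA. Section~\ref{sec:concl} concludes. The appendices contain a density-free proof of Lemma~\ref{lem:shift} and the proofs of the consequences.

\section{Preliminaries}\label{sec:prelim}

Let $\mathbb{S}^d$ be the space of real symmetric $d\times d$ matrices. We write $M\succeq0$ when $M$ is positive semidefinite and $M\succ0$ when it is positive definite. Its eigenvalues are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$, and $M_+$ is obtained by replacing the negative ones by zero. The spectral, Frobenius and nuclear norms are $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. The Schatten norm $\norm{\cdot}_{S_p}$ is the $\ell_p$ norm of the singular values. Logarithms are natural.

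A dataset is a matrix $X=[x_1,\dots,x_n]\in\mathbb{R}^{d\times n}$ with $\norm{x_i}_2\le1$, and $A=\frac1nXX^T$. Two datasets are \emph{adjacent} if they differ in one column. This is exactly the setting of \citet{JXZ}.

\begin{definition}
A mechanism $\mathcal{M}$ is $(\epsilon,\delta)$-DP if, for all adjacent $X,X'$ and all Borel sets $S$,
\[
\Pr[\mathcal{M}(X)\in S]\le e^\epsilon\Pr[\mathcal{M}(X')\in S]+\delta .
\]
\end{definition}

Applying a fixed measurable map to the output preserves this property, as one sees by taking preimages.

\begin{definition}
For $b>0$, let $\mathcal{W}_b$ be the law of $\frac b2GG^T$, where $G$ is a $d\times(d+1)$ matrix of independent standard Gaussians.
\end{definition}

This is the Wishart distribution $W_d(m,C)$ with $m=d+1$ and $C=\frac b2I$. For $m\ge d$, the classical Wishart density is proportional to $(\det Y)^{(m-d-1)/2}\exp(-\frac12\tr(C^{-1}Y))$ on $Y\succ0$ and vanishes elsewhere \citep{GN}. So $\mathcal{W}_b$ has density
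\begin{equation}\label{eq:density}
f(Y)=\kappa\, e^{-\tr Y/b}\,\mathbf{1}\{Y\succ0\},\qquad Y\in\mathbb{S}^d,
\end{equation}
where $\kappa$ is a normalizing constant. Appendix~\ref{app:privacy} shows that the main theorem can be proved without even this formula.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:one} is the mechanism of \citet{JXZ}, whose scale matrix is $C=\frac{3}{2n\epsilon}I$. Algorithm~\ref{alg:two} is our correction.

\begin{algorithm}[htb]
\caption{One Wishart matrix (not $(\epsilon,0)$-DP)}\label{alg:one}
\begin{algorithmic}[1]
\Require Dataset $X\in\mathbb{R}^{d\times n}$; parameter $\epsilon>0$
\State Set $b=3/(n\epsilon)$ and draw $W\sim\mathcal{W}_b$.
\Ensure $\frac1nXX^T+W$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Difference of two Wishart matrices}\label{alg:two}
\begin{algorithmic}[1]
\Require Dataset $X\in\mathbb{R}^{d\times n}$; parameter $\epsilon>0$
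\State Set $b=2/(n\epsilon)$ and draw independent $W_1,W_2\sim\mathcal{W}_b$.
\State Set $A=\frac1nXX^T$ and $Z=W_1-W_2$.
\Ensure $\hat A=(A+Z)_+$
\end{algorithmic}
\end{algorithm}

Explicitly, $Z=(GG^T-HH^T)/(n\epsilon)$ for independent standard Gaussian $d\times(d+1)$ matrices $G$ and $H$. Once $A$ is formed, the algorithm uses two matrix products and one eigendecomposition.

\section{Analysis}\label{sec:analysis}

For $0<\eta<1$, put
\[
\tau=\frac{16d+6\log(1/\eta)}{n\epsilon}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
For all $d,n\ge1$ and $\epsilon>0$, the following hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:two} is $(\epsilon,0)$-DP. So is the release of $A+Z$.
\item[(b)] The output $\hat A$ is always positive semidefinite. For every dataset and every $0<\eta<1$, with probability at least $1-\eta$ we have $\norm{Z}_2\le\tau$ and $\lVert\hat A-A\rVert_2\le2\tau$.
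\end{enumerate}
\end{theorem}

We prove (a) in Section~\ref{sec:privacy} and (b) in Section~\ref{sec:utility}.

\subsection{Privacy guarantee}\label{sec:privacy}

We begin by showing that the mechanism has to change. This is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:false}
Let $d,n\ge1$ and $\epsilon>0$. If $\delta<1-e^{-\epsilon/3}$, then Algorithm~\ref{alg:one} is not $(\epsilon',\delta)$-DP for any finite $\epsilon'$. Moreover, no mechanism $A+N$, where the law of $N$ does not depend on the data, is both $(\epsilon,0)$-DP and almost surely positive semidefinite on every dataset.
\end{theorem}

\begin{proof}
Take $X=[0,\dots,0]$ and $X'=[e_1,0,\dots,0]$, with covariance matrices $0$ and $P=e_1e_1^T/n$. Let $S=\{Y:Y-P\not\succ0\}$. On input $X'$, Algorithm~\ref{alg:one} lands in $S$ with probability zero. On input $X$, by \eqref{eq:density}, it does so with probability
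\[
1-\int_{Y\succ0}f(Y+P)\,dY=1-e^{-\tr P/b}=1-e^{-\epsilon/3}.
\]

For the second claim, positivity on input $X$ forces $\tr N\ge0$ almost surely. Thus $\tr N$ has a finite essential infimum $a$. The set $\{Y:\tr Y<a+1/n\}$ has positive probability on input $X$ and probability zero on input $X'$.
\end{proof}

The argument of \citet{JXZ} evaluates $f(Y)/f(Y+\Delta)$, where $\Delta$ is the difference of the two covariance matrices, without the indicator in \eqref{eq:density}. The denominator can in fact be zero. A one-sided comparison does survive, and it is all we need.

\begin{lemma}\label{lem:shift}
Let $W\sim\mathcal{W}_b$ and $P\succeq0$. Then for every Borel set $S\subseteq\mathbb{S}^d$,
\[
\Pr[W+P\in S]\le e^{\tr P/b}\Pr[W\in S].
\]
\end{lemma}

\begin{proof}
It suffices to show $f(Y-P)\le e^{\tr P/b}f(Y)$ for all $Y$. If $Y-P\succ0$, then $Y\succ0$ and the two sides are equal. Otherwise the left side is zero.
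\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $X'$ arise from $X$ by replacing a column $x$ with $x'$, and let $A'$ be its covariance matrix. Then $A-A'=P-Q$, where $P=xx^T/n$ and $Q=x'x'^T/n$ are positive semidefinite. Apply Lemma~\ref{lem:shift} to $W_1$ with $W_2$ fixed, and then to $W_2$ with $W_1$ fixed:
\begin{equation}\label{eq:privacy}
\begin{aligned}
\Pr[A+Z\in S]&=\Pr[A'+(W_1+P)-(W_2+Q)\in S]\\
&\le e^{\tr P/b}\Pr[A'+W_1-(W_2+Q)\in S]\\
&\le e^{(\tr P+\tr Q)/b}\Pr[A'+Z\in S].
\end{aligned}
\end{equation}
Since $\tr P+\tr Q\le2/n=b\epsilon$, the matrix $A+Z$ is $(\epsilon,0)$-DP. The output $\hat A$ is a fixed function of it.
\end{proof}

\subsection{Utility guarantee}\label{sec:utility}

The size of the noise follows from the standard net argument for Gaussian matrices (see \citealp{Vershynin}, Chapter~4), which we give in full.

\begin{lemma}\label{lem:norm}
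Let $W_1,W_2\sim\mathcal{W}_b$ and $0<\eta<1$. With probability at least $1-\eta$,
\[
\norm{W_1-W_2}_2\le t:=b\,\bigl(8d+3\log(1/\eta)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal{N}$ be a maximal set of unit vectors in $\mathbb{R}^d$ with pairwise distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $|\mathcal{N}|\le5^d$.

Let $W\sim\mathcal{W}_b$ have top unit eigenvector $v$. By maximality some $u\in\mathcal{N}$ is within distance $1/2$ of $v$, which means $\langle u,v\rangle\ge7/8$. As $W\succeq0$,
\[
u^TWu\ge\langle u,v\rangle^2\norm{W}_2\ge\tfrac34\norm{W}_2 .
\]
For each fixed unit vector $u$, the variable $u^TWu=\frac b2\lVert G^Tu\rVert_2^2$ has law $\frac b2\chi^2_{d+1}$. Hence $\mathbb{E}\,e^{u^TWu/(2b)}=2^{(d+1)/2}\le2^d$. Markov's inequality, a union bound over $\mathcal{N}$, and $e^3>20$ give
\[
\Pr[\norm{W}_2>t]\le10^d e^{-3t/(8b)}\le(10/e^3)^d\,\eta\le\eta/2 .
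\]
Finally, $-W_2\preceq W_1-W_2\preceq W_1$, so $\norm{W_1-W_2}_2\le\max_i\norm{W_i}_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By construction $\hat A\succeq0$. Lemma~\ref{lem:norm} with $b=2/(n\epsilon)$ gives $\norm{Z}_2\le\tau$ with probability at least $1-\eta$. On this event all eigenvalues of $A+Z$ are at least $-\tau$, because $A\succeq0$. Setting the negative ones to zero moves the matrix by at most $\tau$ in spectral norm, so $\lVert\hat A-A\rVert_2\le2\tau$.
\end{proof}

This completes the proof of the main theorem. At confidence $1-\eta$, the bound of \citet{JXZ} has order $d\log(d/\eta)/(n\epsilon)$, while ours has order $(d+\log(1/\eta))/(n\epsilon)$. For $\epsilon\le1$, every $(\epsilon,0)$-DP mechanism has spectral error $\Omega(\min\{1,d/(n\epsilon)\})$ with probability at least $0.9$ on some dataset \citep[Theorem~1.3]{DNM}. We quote this only for comparison, as we do the other entries of Table~\ref{tab:noise}.

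\begin{table}[htb]
\centering
\caption{Additive noise for covariance release.}\label{tab:noise}
\begin{tabular}{|l|c|c|}
\hline
Noise & Spectral norm bound & Privacy\\
\hline
Entrywise Laplace & $O(d^{3/2}/(n\epsilon))$ & $(\epsilon,0)$\\
Gaussian \citep{DTTZ} & $O(\sqrt{d\log(1/\delta)}/(n\epsilon))$ & $(\epsilon,\delta)$\\
One Wishart \citep{JXZ} & $O(d\log d/(n\epsilon))$ & needs $\delta\ge1-e^{-\epsilon/3}$\\
Nuclear-Laplace \citep{DN} & $O(d/(n\epsilon))$ & $(\epsilon,0)$\\
Wishart difference (Algorithm~\ref{alg:two}) & $O(d/(n\epsilon))$ & $(\epsilon,0)$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{General framework}

The proof did not use that $P$ and $Q$ have rank one. It therefore covers the nuclear-norm adjacency considered by \citet{DN}.

\begin{theorem}\label{thm:general}
Let $F$ map datasets to $\mathbb{S}^d$, and let $s>0$ satisfy $\norm{F(X)-F(X')}_*\le s$ for all adjacent $X,X'$. For independent $W_1,W_2\sim\mathcal{W}_{s/\epsilon}$, the release $F(X)+W_1-W_2$ is $(\epsilon,0)$-DP. With probability at least $1-\eta$, its spectral error is at most $s(8d+3\log(1/\eta))/\epsilon$.
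\end{theorem}

For a nonsymmetric or rectangular $F$, apply the theorem to $\left(\begin{smallmatrix}0&F\\F^T&0\end{smallmatrix}\right)$, whose sensitivity is at most $2s$, and keep the upper right block.

Thresholding eigenvalues at the noise level, a standard device in low rank estimation, gives bounds in the other Schatten norms.

\begin{theorem}\label{thm:schatten}
The release $\tilde A=(A+Z-\tau I)_+$ is $(\epsilon,0)$-DP. With probability at least $1-\eta$, for all $1\le p\le\infty$,
\[
\lVert\tilde A-A\rVert_{S_p}\le2\min\bigl\{d^{1/p}\tau,\ \tau^{1-1/p}(\tr A)^{1/p},\ \tr A\bigr\}.
\]
\end{theorem}

Taking $\eta=e^{-d}$, so that $\tau=22d/(n\epsilon)$, recovers the covariance case of Theorem~1.2 of \citet{DNM}.

\subsubsection*{Top-$k$ subspace closeness}

Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the spans of the top $k$ eigenvectors of $A$ and $\hat A$, with ties broken arbitrarily. Let $v_1$ and $\hat v_1$ be the top unit eigenvectors.

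\begin{theorem}\label{thm:subspace}
Let $1\le k<d$ and suppose $\gamma=\lambda_k(A)-\lambda_{k+1}(A)>0$. With probability at least $1-\eta$,
\[
\lVert\Pi-\hat\Pi\rVert_F\le\frac{4\sqrt{2k}\,\tau}{\gamma}.
\]
For $k=1$ and $0<\rho<1$, we have $\Pr[\,|\langle v_1,\hat v_1\rangle|\ge\rho\,]\ge1-\eta$ whenever
\[
n\ge\frac{64d+24\log(1/\eta)}{\epsilon\gamma\sqrt{1-\rho^2}}.
\]
\end{theorem}

Up to absolute constants, this gives Algorithm~\ref{alg:two} the rates in Theorems~6 and~7 of \citet{JXZ}. It needs neither their lower bound on the gap nor their condition $\rho\ge1/\sqrt2$. The sample size loses the factor $\log d$ and has $\sqrt{1-\rho^2}$ in place of $1-\rho^2$.

\subsubsection*{Low rank approximation}

\begin{theorem}\label{thm:lowrank}
Let $\hat A_k$ be the truncation of $\hat A$ to its top $k$ eigenvalues. With probability at least $1-\eta$, for all $1\le k<d$,
\[
\lVert A-\hat A_k\rVert_2\le\lambda_{k+1}(A)+4\tau .
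\]
\end{theorem}

After rescaling to $XX^T$ and taking $\eta=e^{-d}$, the additive term is $O(d/\epsilon)$. The corresponding term in Theorem~9 of \citet{JXZ} is $O(d\log d/\epsilon)$.

\section{Concluding Remarks}\label{sec:concl}

A Wishart matrix with $d+1$ degrees of freedom is an exponential variable on the positive semidefinite cone. One such matrix cannot give pure privacy, but the difference of two does, at the optimal spectral rate. The one feature of the original proposal that we give up is that positivity came from the addition alone. Here it is restored afterwards, and Theorem~\ref{thm:false} shows that no data-independent additive noise can avoid such a step.

\appendix

\section{Proof of privacy guarantee without the Wishart density}\label{app:privacy}

We derive Lemma~\ref{lem:shift} directly from $W=\frac b2GG^T$, using one step of the classical Bartlett decomposition.

If the lemma holds for $P_1$ and for $P_2$, then applying it twice proves it for $P_1+P_2$. The law of $W$ is also invariant under orthogonal conjugation. By the spectral theorem we may thus assume $P=a\,e_1e_1^T$ with $a\ge0$.

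Condition on rows $2,\dots,d$ of $G$. Almost surely they span a subspace $L\subset\mathbb{R}^{d+1}$ of codimension two. Split the first row as $g+h$ with $g\in L$ and $h\perp L$; these are independent standard Gaussian vectors in their subspaces. Condition on $g$ as well. The vector $h$ affects only the $(1,1)$ entry of $GG^T$, so
\[
W=R+\xi\,e_1e_1^T,\qquad \xi=\tfrac b2\norm{h}_2^2,
\]
where $R$ is now fixed. Since $\norm{h}_2^2\sim\chi^2_2$, the variable $\xi$ has density $b^{-1}e^{-y/b}\mathbf{1}\{y>0\}$. The density of $\xi+a$ is at most $e^{a/b}$ times this. So the lemma holds conditionally, and averaging finishes the proof. \qed

\section{Proofs of utility guarantees}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\Delta=F(X)-F(X')$, $P=\Delta_+$ and $Q=(-\Delta)_+$. Then $P,Q\succeq0$, $\Delta=P-Q$, and $\tr P+\tr Q=\norm{\Delta}_*\le s$. Privacy follows from \eqref{eq:privacy} with $b=s/\epsilon$ and with $F(X),F(X')$ in place of $A,A'$. The error bound is Lemma~\ref{lem:norm}. \qed

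\subsection{Proof of Theorem~\ref{thm:schatten}}

The matrix $\tilde A$ is a fixed function of $A+Z$, so it is private. Suppose $\norm{Z}_2\le\tau$ and put $Y=A+Z-\tau I$. Then $A-2\tau I\preceq Y\preceq A$. In particular $Y\succeq-2\tau I$, so $Y\preceq Y_+\preceq Y+2\tau I$. Hence $E=\tilde A-A$ satisfies $\norm{E}_2\le2\tau$.

Also $\max\{\lambda_i(Y),0\}\le\lambda_i(A)$ for each $i$, so $\norm{E}_*\le\tr\tilde A+\tr A\le2\tr A$. The claim follows because $\norm{E}_{S_p}$ is at most each of $d^{1/p}\norm{E}_2$, $\norm{E}_2^{1-1/p}\norm{E}_*^{1/p}$ and $\norm{E}_*$. \qed

\subsection{Proof of Theorem~\ref{thm:subspace}}

We use the variational form of the Davis--Kahan argument, as in \citet{VL}. Put $E=\hat A-A$ and $D=\Pi-\hat\Pi$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_i=\lambda_i(A)$. The number $v_i^TDv_i$ is nonnegative for $i\le k$ and nonpositive for $i>k$. Since $\tr D=0$,
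\[
\tr(AD)=\sum_{i=1}^d(\lambda_i-\lambda_{k+1})\,v_i^TDv_i
\ge\gamma\sum_{i\le k}v_i^TDv_i
=\gamma\bigl(k-\tr(\Pi\hat\Pi)\bigr)=\frac\gamma2\norm{D}_F^2 .
\]
Among rank-$k$ orthogonal projections, $\hat\Pi$ has the largest trace inner product with $\hat A$, so $\tr(\hat AD)\le0$. As $D$ has rank at most $2k$,
\[
\tr(AD)\le-\tr(ED)\le\norm{E}_2\norm{D}_*\le\sqrt{2k}\,\norm{E}_2\norm{D}_F .
\]
Thus $\norm{D}_F\le2\sqrt{2k}\,\norm{E}_2/\gamma$, and Theorem~\ref{thm:main}(b) gives the first claim.

For $k=1$ we have $\norm{D}_F^2=2(1-\langle v_1,\hat v_1\rangle^2)$. On the same event, $1-\langle v_1,\hat v_1\rangle^2\le(4\tau/\gamma)^2$. The condition on $n$ says exactly that this bound is at most $1-\rho^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lowrank}}

Since $\hat A\succeq0$, we have $\lVert\hat A-\hat A_k\rVert_2=\lambda_{k+1}(\hat A)$. By the min--max principle this is at most $\lambda_{k+1}(A)+\lVert\hat A-A\rVert_2$. The triangle inequality gives
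\[
\lVert A-\hat A_k\rVert_2\le\lambda_{k+1}(A)+2\lVert\hat A-A\rVert_2 ,
\]
and Theorem~\ref{thm:main}(b) bounds the last term by $4\tau$ for all $k$ at once. \qed

\end{document}
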